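# A tree-structured variance reduced framework with near-optimal sample complexity for smooth stochastic minimax problems with extended Kurdyka–Łojasiewicz property

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider smooth constrained stochastic minimax problems that are nonconvex in the primal variable and satisfy the extended Kurdyka–Łojasiewicz (KŁ) property, with exponent $\theta\in[\frac12,1]$, in the dual variable. Khan and Xu showed that an $\varepsilon$-game stationary point can be found with $\mathcal O(\varepsilon^{-6\theta})$ sampled gradients in the online setting, and with $\mathcal O(\sqrt N\varepsilon^{-4\theta})$ for a sum of $N$ terms. We prove that the online sample complexity is
$$\tilde\Theta\big(\varepsilon^{-\max\{4\theta+1,\;8\theta-2\}}\big).$$
This is polynomially smaller for every $\theta\in(\frac12,1)$, and it has a phase transition at $\theta=\frac34$. For finite sums with $\varepsilon^{4-8\theta}\le N\le\varepsilon^{-4\theta}$, the complexity is $\tilde\Theta\big(N^{\frac{3-4\theta}{4-4\theta}}\varepsilon^{-\frac1{1-\theta}}\big)$ if $\theta<\frac34$. If $\theta\ge\frac34$, it is $\tilde\Theta(\varepsilon^{-(8\theta-2)})$, independently of $N$. The upper bounds need no additional assumption and carry no logarithm unless $\theta=\frac34$. They are attained by restarting both the iterate and its gradient estimator along a binary tree. The lower bounds hold for all randomized first-order algorithms that query feasible points.

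## 1 Introduction

Adversarial training, distributionally robust learning and generative modeling all lead to minimax problems in which neither player faces a convex problem. We study
$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\;F(x,y):=\mathbb E_{\xi\sim\mathbb P}[f(x,y;\xi)],\tag{P}$$
where $\mathcal X\subseteq\mathbb R^{d_x}$ and $\mathcal Y\subseteq\mathbb R^{d_y}$ are nonempty closed convex sets and $f(\cdot,\cdot\,;\xi)$ is smooth. In the *online* setting, $\mathbb P$ is available only through samples. In the *finite-sum* setting, $\mathbb P$ is uniform on $\{1,\dots,N\}$. Concavity in $y$ is replaced by a KŁ inequality with exponent $\theta$. We ask how many sampled gradients are needed to reach an $\varepsilon$-stationary point.

### 1.1 Related Works

Smoothed gradient descent–ascent was introduced for nonconvex–concave problems in [19] and analyzed under the Polyak–Łojasiewicz (PŁ) condition in [17]. Under a dual KŁ condition, deterministic methods need $\mathcal O(\varepsilon^{-\max\{4\theta,2\}})$ iterations [12, 20]. The work closest to ours is that of Khan and Xu [11]. They combine smoothing with the SARAH/SPIDER estimator [13, 9] and obtain the sample complexities $\mathcal O(\sqrt N\varepsilon^{-\max\{4\theta,2\}})$ and $\mathcal O(\varepsilon^{-\max\{6\theta,3\}})$. To our knowledge, these are still the best known rates for this class.

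Later progress concerns neighboring classes. For nonconvex–PŁ problems, there are deterministic lower bounds [14] and adaptive variance reduced methods [16]. For nonconvex–concave problems, $\mathcal O(\varepsilon^{-4.5})$ samples suffice for game stationarity [18]. Song and Xu [15] study stationarity of the value function under mean-squared smoothness. For zero-respecting algorithms, they prove the lower bound $\Omega(\varepsilon^{-6})$ in the concave case, and $\Omega(\kappa^{3/2}\varepsilon^{-3})$ in the strongly concave case with condition number $\kappa$. Without any dual structure, game stationarity is PPAD-hard [4] and requires exponentially many queries [5].

At dual gap $\varepsilon^2$, a KŁ problem behaves like a PŁ problem with $\kappa=\varepsilon^{2-4\theta}$, and then $\kappa^{3/2}\varepsilon^{-3}=\varepsilon^{-6\theta}$. One might therefore expect the rate of [11] to be optimal. We show that this is so only at the endpoints of $[\frac12,1]$; see Table 1.

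Gradient estimators with nested or tree-structured reference points appear in [21, 2, 8], and we borrow that structure. Here the *iterate* is also sent back to the reference point, which is what lets us exploit the KŁ property.

**Table 1.** Sampled gradients needed for an $\varepsilon$-game stationary point. The finite-sum column assumes $\varepsilon^{4-8\theta}\le N\le\varepsilon^{-4\theta}$.

| Source | $\theta$ | Finite-sum | Online |
|---|---|---|---|
| [12, 20] | $[\frac12,1)$ | $\mathcal O(N\varepsilon^{-4\theta})$ | N/A |
| [11] | $[\frac12,1]$ | $\mathcal O(\sqrt N\varepsilon^{-4\theta})$ | $\mathcal O(\varepsilon^{-6\theta})$ |
| **This paper** | $[\frac12,\frac34)$ | $\tilde\Theta\big(N^{\frac{3-4\theta}{4-4\theta}}\varepsilon^{-\frac1{1-\theta}}\big)$ | $\tilde\Theta(\varepsilon^{-(4\theta+1)})$ |
| **This paper** | $[\frac34,1]$ | $\tilde\Theta(\varepsilon^{-(8\theta-2)})$ | $\tilde\Theta(\varepsilon^{-(8\theta-2)})$ |

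### 1.2 Contributions

First, under the assumptions of [11, Theorem 2.4], we lower the online exponent from $6\theta$ to $\max\{4\theta+1,8\theta-2\}$. At $\theta=\frac34$, for example, the rate improves from $\mathcal O(\varepsilon^{-4.5})$ to $\tilde{\mathcal O}(\varepsilon^{-4})$. The output is game stationary and is also stationary for the value function.

Second, for $\theta\in(\frac12,1)$, we improve the finite-sum rate whenever $N\gg\varepsilon^{4-8\theta}$. In this range the complexity grows more slowly than $\sqrt N$.

Third, we prove lower bounds that match both results up to logarithmic factors. They cover both notions of stationarity and are not restricted to zero-respecting algorithms.

### 1.3 Notations and Definitions

We use $\|\cdot\|$ for the Euclidean and operator norms and $\mathcal N$ for normal cones. A tilde on $\mathcal O$ or $\Theta$ hides powers of $\log(1/\varepsilon)$. Write $w=(x,y)$ and $\mathcal W=\mathcal X\times\mathcal Y$, and set
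$$\mathcal R_x(w)=\operatorname{dist}\big(0,\nabla_xF(w)+\mathcal N_{\mathcal X}(x)\big),\qquad \mathcal R_y(w)=\operatorname{dist}\big(0,-\nabla_yF(w)+\mathcal N_{\mathcal Y}(y)\big).$$
By the definition of the normal cone, every $(x',y')\in\mathcal W$ satisfies
$$\langle-\nabla_xF(w),x'-x\rangle\le\mathcal R_x(w)\|x'-x\|,\qquad \langle\nabla_yF(w),y'-y\rangle\le\mathcal R_y(w)\|y'-y\|.\tag{1}$$

Let $L$ be the smoothness constant in Assumption 2.1, and fix $r=2L$. Define
$$\begin{aligned}
F_r(x,y,z)&=F(x,y)+\tfrac r2\|x-z\|^2,& x_r(y,z)&=\arg\min_{x\in\mathcal X}F_r(x,y,z),\\
d_r(y,z)&=\min_{x\in\mathcal X}F_r(x,y,z),& p_r(z)&=\max_{y\in\mathcal Y}d_r(y,z),\\
\varphi(x)&=\max_{y\in\mathcal Y}F(x,y),& x^*(z)&=\arg\min_{x\in\mathcal X}\{\varphi(x)+\tfrac r2\|x-z\|^2\}.
\end{aligned}$$

**Definition 1.1.** A random point $w\in\mathcal W$ is an $\varepsilon$-*game stationary* (GS) point in expectation if $\mathbb E\mathcal R_x(w)^2\le\varepsilon^2$ and $\mathbb E\mathcal R_y(w)^2\le\varepsilon^2$.

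**Definition 1.2.** Let $\mathcal S(x)=r\|x-x^*(x)\|$, the gradient norm of the Moreau envelope of $\varphi$ on $\mathcal X$. A random point $x\in\mathcal X$ is an $\varepsilon$-*optimization stationary* (OS) point in expectation if $\mathbb E\mathcal S(x)^2\le\varepsilon^2$.

## 2 Constrained Smooth Minimax Problems

**Assumption 2.1.**

1. The set $\mathcal Y$ is compact.
2. For all $w,w'\in\mathcal W$, $\ \mathbb E\|\nabla f(w;\xi)-\nabla f(w';\xi)\|^2\le L^2\|w-w'\|^2$.
3. For all $w\in\mathcal W$, $\ \mathbb E\nabla f(w;\xi)=\nabla F(w)$ and $\mathbb E\|\nabla f(w;\xi)-\nabla F(w)\|^2\le\sigma^2$.
4. There is $\underline F\in\mathbb R$ with $\varphi\ge\underline F$ on $\mathcal X$.

**Assumption 2.2 (extended KŁ property).** There are $\mu>0$ and $\theta\in[\frac12,1]$ such that
$$\mathcal R_y(x,y)\ge\mu\big(\varphi(x)-F(x,y)\big)^\theta\qquad\text{for all }(x,y)\in\mathcal W.$$

**Remark 2.3.** Assumption 2.1 follows from [11, Assumption 2.1], with $L^2=2L_x^2+3L_y^2$ and $\sigma^2=\sigma_x^2+\sigma_y^2$. That paper also assumes that $F$ is $\ell$-Lipschitz. In that case an exponent $\theta<\frac12$ implies the exponent $\frac12$, with constant $\mu(\ell\operatorname{diam}\mathcal Y)^{\theta-1/2}$. Its rates for $\theta<\frac12$ are thus recovered from our case $\theta=\frac12$.

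We measure the accuracy of $w$ for the proximal subproblem at $z$ by
$$V(w,z)=\big[F_r(x,y,z)-d_r(y,z)\big]+\big[p_r(z)-d_r(y,z)\big]\ge0.$$
The sum $V+p_r$ is the Lyapunov function of [19, 12, 11]. Given a starting point $w^{\rm in}=(x^{\rm in},y^{\rm in})\in\mathcal W$, let $\Delta>0$ be a known upper bound on $V(w^{\rm in},x^{\rm in})+p_r(x^{\rm in})-\underline F$.

### 2.1 Algorithm

We describe the method for $L=1$. The general case follows by dividing $f$ by $L$, which replaces $(\varepsilon,\sigma,\Delta,\mu)$ by $(\varepsilon/L,\sigma/L,\Delta/L,\mu L^{\theta-1})$.

Fix a tree depth $J\ge0$. Put $c=2^{-14}$, $\delta=2^{-10}\varepsilon^2$ and $T=2\lceil\Delta/\delta\rceil$. For $i\ge0$ and $0\le j\le J$, put
$$\delta_i=4^i\delta,\qquad \gamma_i=\min\{\delta_i,\ \mu^2(\delta_i/2)^{2\theta}\},\qquad \kappa_i=\delta_i/\gamma_i,\qquad K_i=\lceil2^{15}\kappa_i\rceil,$$
$$S_j=2^{10}\sum_{i=0}^j\sqrt{\kappa_i\delta_i},\qquad \Sigma=\sum_{j=0}^J2^{-j/2}S_j,\qquad \omega_j=2^{-j/2}S_j/\Sigma .$$

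The method uses two estimators, and each call draws new i.i.d. samples.

- $\mathrm{Diff}(w,w';b)$ is the average of $\nabla f(w;\xi)-\nabla f(w';\xi)$ over $\lceil b\rceil$ samples.
- $\mathrm{Fresh}(w)$ is the average of $\nabla f(w;\xi)$ over $B=1+\lfloor4\sigma^2/(c\gamma_0)\rfloor$ samples in the online setting. In the finite-sum setting it is the exact gradient, and $B=N$.

**Algorithm 1:** $\mathrm{Epoch}(w_0,G_0,z,i)$

1. For $k=0,\dots,K_i-1$, with $G_k=(G_{x,k},G_{y,k})$, compute
$$\begin{aligned}
x_{k+1}&=\operatorname{proj}_{\mathcal X}\big(x_k-\tfrac14[G_{x,k}+2(x_k-z)]\big),\\
y_{k+1}&=\operatorname{proj}_{\mathcal Y}\big(y_k+\tfrac1{24}G_{y,k}\big),\\
G_{k+1}&=G_k+\mathrm{Diff}(w_{k+1},w_k;2K_i).
\end{aligned}$$
2. Return one of $w_1,\dots,w_{K_i}$, chosen uniformly at random.

**Algorithm 2:** Smoothed descent–ascent with tree restarts

1. Set $z^0=x^{\rm in}$ and $w=w^{\rm in}$. Let $I\ge0$ be the least integer with $4\delta_I\ge\Delta$. For $i=I,\dots,0$, set $w\leftarrow\mathrm{Epoch}(w,\mathrm{Fresh}(w),z^0,i)$. Then store $w^0=w$ and $G^0=\mathrm{Fresh}(w^0)$.
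2. For $t=1,\dots,T-1$:
   - (a) Set $z^t=z^{t-1}-\frac{\sqrt\delta}2\,\frac{z^{t-1}-x^{t-1}}{\|z^{t-1}-x^{t-1}\|}$, with $0/0=0$.
   - (b) Let the *level* $j$ be the largest integer in $[0,J]$ such that $2^j$ divides $t$. Let $t'=t-2^j$, and reset $w\leftarrow w^{t'}$.
   - (c) For $i=j,\dots,0$, set $G\leftarrow G^{t'}+\mathrm{Diff}\big(w,w^{t'};2S_j^2/(c\gamma_i)\big)$ and then $w\leftarrow\mathrm{Epoch}(w,G,z^t,i)$.
   - (d) Store $w^t=w$. If $j=J$, store $G^t=\mathrm{Fresh}(w^t)$. Otherwise store $G^t=G^{t'}+\mathrm{Diff}\big(w^t,w^{t'};4S_j^2/(c\gamma_0\omega_j)\big)$.
3. Choose $\hat t$ uniformly among the $T/2$ indices $t$ with the smallest $\|z^t-x^t\|$, breaking ties by index. Output $(\tilde x,\tilde y)=w^{\hat t}$.

### 2.2 Roadmap of Convergence Analysis

The analysis rests on two facts. The first is that $\sqrt V$ is Lipschitz in $z$ (Lemma A.1). Moving the proximal center by $R\gtrsim\varepsilon$ therefore leaves an old solution with a gap of only $\mathcal O(R^2)$. The second is that closing this gap moves the iterate by only $\mathcal O(R^{2-2\theta})$ when $R\lesssim1$, up to a logarithm at $\theta=1$. This is a stochastic form of the classical finite-length property of KŁ descent (see [6]), and it comes from Lemmas A.2 and A.3.

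Transporting a gradient estimate of accuracy $\varepsilon^{2\theta}$ over that distance costs $R^{4-4\theta}\varepsilon^{-4\theta}$ samples. The tree does this about $1/(\varepsilon R)$ times for each dyadic $R\in[\varepsilon,1]$, and Lemma A.4 shows that the errors stay under control. Scale $R$ therefore costs
$$R^{3-4\theta}\,\varepsilon^{-(4\theta+1)}.\tag{2}$$
The coarsest scale dominates when $\theta<\frac34$, and the finest scale dominates when $\theta>\frac34$.

### 2.3 Complexity Results for Smooth Problems

For $N\ge\varepsilon^{4-8\theta}$, with $N=\infty$ standing for the online setting, define
$$\mathcal C_\theta(N,\varepsilon)=\begin{cases}\min\big\{N^{\frac{3-4\theta}{4-4\theta}}\varepsilon^{-\frac1{1-\theta}},\ \varepsilon^{-(4\theta+1)}\big\},&\theta\in[\frac12,\frac34),\\[1mm] \varepsilon^{-(8\theta-2)},&\theta\in[\frac34,1].\end{cases}$$
In particular, $\mathcal C_\theta(\infty,\varepsilon)=\varepsilon^{-\max\{4\theta+1,8\theta-2\}}$. The two terms in the minimum agree at $N=\varepsilon^{-4\theta}$.

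**Theorem 2.4 (Sample complexity).** *Let Assumptions 2.1 and 2.2 hold, and let $\varepsilon>0$ and $J\ge0$. Put*
$$n=2^J,\qquad \kappa=1+\frac{L^{2\theta}}{\mu^2\varepsilon^{4\theta-2}},\qquad \bar T=2+\frac{L\Delta}{\varepsilon^2},\qquad \Lambda=\Big(\sum_{i=0}^J2^{i(3-4\theta)/2}\Big)^2.$$
*Let $\bar B=N$ in the finite-sum setting and $\bar B=1+\kappa\sigma^2/\varepsilon^2$ in the online setting. Then Algorithm 2 outputs an $\varepsilon$-GS point $(\tilde x,\tilde y)$ in expectation, and $\tilde x$ is an $\varepsilon$-OS point in expectation. Up to an absolute constant, the number of sampled gradients is at most*
$$\bar B\log\bar T+\bar T\Big(\frac{\bar B}n+\kappa n+\kappa^2\Lambda\Big).\tag{3}$$

*In particular, fix $L,\sigma,\mu,\Delta,\theta$ and let $\varepsilon\le\frac12$. In the online setting, and in the finite-sum setting with $N\ge\varepsilon^{4-8\theta}$, such a point can be found with*
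$$\mathcal O\big(\mathcal C_\theta(N,\varepsilon)\big)\ \text{ sampled gradients if }\theta\ne\tfrac34,\qquad \mathcal O\big(\varepsilon^{-4}\log^2(1/\varepsilon)\big)\ \text{ if }\theta=\tfrac34 .$$

**Remark 2.5.** In the online setting, the exponent of [11] decreases by $\min\{2\theta-1,\,2-2\theta\}$. For $\varepsilon^{4-8\theta}\le N\le\varepsilon^{-4\theta}$, the finite-sum bound of [11] is divided by $(N\varepsilon^{8\theta-4})^{\frac{2\theta-1}{4-4\theta}}$ when $\theta<\frac34$, and by $(N\varepsilon^{8\theta-4})^{1/2}$ when $\theta>\frac34$. For $N<\varepsilon^{4-8\theta}$, we do not improve on their bound.

## 3 Lower Bounds for Smooth Minimax Problems

### 3.1 Oracle Model

A *randomized first-order algorithm* knows $\mathcal X$, $\mathcal Y$, $N$ and all constants in the assumptions. It adaptively chooses pairs $(w,\xi)\in\mathcal W\times\{1,\dots,N\}$ and receives $f(w;\xi)$ and $\nabla f(w;\xi)$. After a prescribed number of queries, it outputs a point of $\mathcal W$. Online algorithms, including those that reuse samples, are the special case in which new indices are drawn uniformly.

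### 3.2 Complexity Results

**Theorem 3.1 (Lower bounds).** *There are absolute constants $C_0,c_0,\varepsilon_0>0$ with the following property. Let $\theta\in[\frac12,1]$, $0<\varepsilon\le\varepsilon_0$ and $N\ge\varepsilon^{4-8\theta}$. Consider the $N$-term finite sums that satisfy Assumptions 2.1 and 2.2 with $L=\sigma=\Delta=1/\mu=C_0$, and that also satisfy $\operatorname{diam}\mathcal Y\le C_0$ and $\mathbb E\|\nabla f(w;\xi)\|^2\le C_0^2$ on $\mathcal W$.*

1. *A randomized first-order algorithm that outputs an $\varepsilon$-OS point in expectation on all these problems needs at least $c_0\,\mathcal C_\theta(N,\varepsilon)$ queries.*
2. *One that outputs an $\varepsilon$-GS point in expectation on all these problems needs at least $c_0\,\mathcal C_\theta(N,\varepsilon)/\log^{C_0}(1/\varepsilon)$ queries.*

*Taking $N=\lceil\varepsilon^{-4\theta}\rceil$ gives the same bounds, with $\mathcal C_\theta(\infty,\varepsilon)$, in the online setting.*

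The proof builds, for each scale $R$, an instance that forces the cost (2). As in the chain constructions of [7, 1], progress requires many separate discoveries, each hidden in a small fraction of the samples. This alone does not suffice for game stationarity, because a point with an unfinished dual maximization can still be game stationary. We therefore attach a small hard game, adapted from [4, 5], which stays active until the maximization is nearly finished.

**Remark 3.2.** The hard instances satisfy the assumptions of [11] with absolute constants. Hence the online rate $\mathcal O(\varepsilon^{-6})$ of [11] at $\theta=1$ is optimal up to logarithms. In view of the $\mathcal O(\varepsilon^{-4.5})$ bound of [18], game stationarity is polynomially harder under the KŁ property with $\theta=1$ than under concavity.

## 4 Concluding Remarks

We have determined, up to logarithmic factors, how the online sample complexity of (P) depends on $\varepsilon$ for every KŁ exponent in $[\frac12,1]$. We have done the same for finite sums with $N\ge\varepsilon^{4-8\theta}$. The gain comes from using the KŁ inequality at all gap sizes, and not only at the target accuracy. We do not claim optimal dependence on $L,\mu,\sigma,\Delta$, and we have not treated smaller $N$ or the composite nonsmooth model of [11].

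## Appendix A. Proofs for the upper bound

Throughout this appendix $L=1$ and $r=2$. Thus $\nabla F$ is $1$-Lipschitz on $\mathcal W$, and $F_r(\cdot,y,z)$ is $1$-strongly convex. Define the subproblem residual
$$\mathcal R(w,z)=\operatorname{dist}\big(0,\nabla_xF_r(x,y,z)+\mathcal N_{\mathcal X}(x)\big)+\mathcal R_y(w).$$

Conditionally on the past, $\mathrm{Diff}(w,w';b)$ has mean $\nabla F(w)-\nabla F(w')$ and variance at most $\|w-w'\|^2/b$. So whenever $w,w',G'$ are determined by the past,
$$\mathbb E\|G'+\mathrm{Diff}(w,w';b)-\nabla F(w)\|^2\le\mathbb E\|G'-\nabla F(w')\|^2+\tfrac1b\,\mathbb E\|w-w'\|^2.\tag{4}$$
This requires no independence between $G'$ and $w$.

We begin with deterministic error bounds, which are close to those of [12, 11].

**Lemma A.1 (Error bounds).** *Let $w=(x,y)\in\mathcal W$, $y'\in\mathcal Y$ and $z\in\mathbb R^{d_x}$, and write $x_r=x_r(y,z)$. Then:*

- *(a) $d_r(y',z)\ge d_r(y,z)+\langle\nabla_yF(x_r,y),y'-y\rangle-\|y'-y\|^2$;*
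- *(b) $p_r(z)=\min_{x'\in\mathcal X}\{\varphi(x')+\|x'-z\|^2\}\ge\underline F$;*
- *(c) $\|x-x_r\|+\|x_r-x^*(z)\|\le2\sqrt{V(w,z)}$;*
- *(d) $\sqrt{V(w,\cdot)}$ is $2$-Lipschitz;*
- *(e) $V(w,z)\le\frac12\mathcal R(w,z)^2+(\mathcal R(w,z)/\mu)^{1/\theta}$.*

*Proof.* (a) Let $x'=x_r(y',z)$, $a=\|x'-x_r\|$ and $b=\|y'-y\|$. Smoothness and strong convexity give
$$\begin{aligned}d_r(y',z)&\ge F_r(x',y,z)+\langle\nabla_yF(x',y),y'-y\rangle-\tfrac12b^2\\&\ge d_r(y,z)+\tfrac12a^2+\langle\nabla_yF(x_r,y),y'-y\rangle-ab-\tfrac12b^2.\end{aligned}$$
Now use $\frac12a^2-ab\ge-\frac12b^2$.

(b) The function $d_r(\cdot,z)$ is upper semicontinuous, so it has a maximizer $\bar y\in\mathcal Y$. Let $\bar x=x_r(\bar y,z)$. Part (a) gives $\mathcal R_y(\bar x,\bar y)=0$, and Assumption 2.2 then gives $F(\bar x,\bar y)=\varphi(\bar x)$. Hence $p_r(z)=\varphi(\bar x)+\|\bar x-z\|^2$, which is at least the stated minimum. The reverse inequality is weak duality.

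(c) Strong convexity gives $\frac12\|x-x_r\|^2\le F_r(x,y,z)-d_r(y,z)$. Together with (b), it also gives
$$\tfrac12\|x^*(z)-x_r\|^2\le F_r(x^*(z),y,z)-d_r(y,z)\le p_r(z)-d_r(y,z).$$
Add the two inequalities and apply Cauchy–Schwarz.

(d) Both $d_r(y,\cdot)$ and $p_r$ are Moreau envelopes of weakly convex functions. They are continuously differentiable, with gradients $2(z-x_r)$ and $2(z-x^*(z))$. Thus $\nabla_zV=2(2x_r-x-x^*(z))$, and (c) gives $\|\nabla_zV\|\le4\sqrt V$. So $\sqrt{V+\eta}$ is $2$-Lipschitz for each $\eta>0$. Let $\eta\to0$.

(e) Let $\varrho$ be the first summand of $\mathcal R(w,z)$. Strong convexity gives $\|x-x_r\|\le\varrho$ and $F_r(x,y,z)-d_r(y,z)\le\varrho^2/2$. By (b) and Assumption 2.2,
$$\mu\big(p_r(z)-d_r(y,z)\big)^\theta\le\mu\big(\varphi(x_r)-F(x_r,y)\big)^\theta\le\mathcal R_y(x_r,y)\le\mathcal R_y(w)+\varrho .$$
Adding the two resulting bounds proves (e). ∎

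**Lemma A.2 (Sufficient decrease).** *In Algorithm 1, let $e_k=G_k-\nabla F(w_k)$. Then*
$$V(w_{k+1},z)\le V(w_k,z)-\|w_{k+1}-w_k\|^2+\|e_k\|^2,$$
$$\mathcal R(w_{k+1},z)\le32\|w_{k+1}-w_k\|+2\|e_k\|.$$

*Proof.* Put $a=\|x_{k+1}-x_k\|$, $b=\|y_{k+1}-y_k\|$, $e=\|e_k\|$ and $x_r=x_r(y_k,z)$. The map
$$x\mapsto\operatorname{proj}_{\mathcal X}\big(\tfrac12x+\tfrac12z-\tfrac14\nabla_xF(x,y_k)\big)$$
is $\frac34$-Lipschitz and fixes $x_r$. It sends $x_k$ to within $e/4$ of $x_{k+1}$. Therefore $\|x_k-x_r\|\le4a+e$.

The optimality conditions of the two projections give
$$\langle\nabla_xF_r(x_k,y_k,z),x_{k+1}-x_k\rangle\le-4a^2+ea,\qquad \langle\nabla_yF(w_k),y_{k+1}-y_k\rangle\ge24b^2-eb.$$
The second inequality implies
$$\langle\nabla_yF(w_k)-2\nabla_yF(x_r,y_k),\,y_{k+1}-y_k\rangle\le-24b^2+eb+2(4a+e)b.$$
Recall that $V=F_r-2d_r+p_r$. The smoothness of $F$ and Lemma A.1(a) now yield
$$V(w_{k+1},z)-V(w_k,z)\le-\big(4-\tfrac32\big)a^2-\big(24-\tfrac52\big)b^2+ea+3eb+8ab.$$
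The first claim follows from $ea\le\frac12a^2+\frac12e^2$, $\ 3eb\le\frac92b^2+\frac12e^2$ and $8ab\le a^2+16b^2$.

For the second claim, the projections give
$$4(x_k-x_{k+1})-G_{x,k}-2(x_k-z)\in\mathcal N_{\mathcal X}(x_{k+1}),\qquad 24(y_k-y_{k+1})+G_{y,k}\in\mathcal N_{\mathcal Y}(y_{k+1}).$$
Hence the two summands of $\mathcal R(w_{k+1},z)$ are at most $7\|w_{k+1}-w_k\|+e$ and $25\|w_{k+1}-w_k\|+e$. ∎

The next lemma bounds both the progress and the displacement of one epoch.

**Lemma A.3 (One epoch).** *Suppose that the random input of $\mathrm{Epoch}(w_0,G_0,z,i)$ satisfies $\mathbb EV(w_0,z)\le4\delta_i$ and $\mathbb E\|G_0-\nabla F(w_0)\|^2\le c\gamma_i$. Then its output $w^+$ satisfies*
$$\mathbb E\mathcal R(w^+,z)^2\le\gamma_i,\qquad \mathbb EV(w^+,z)\le\delta_i,\qquad \mathbb E\|w^+-w_0\|^2\le2^{20}\kappa_i\delta_i.$$

*Proof.* Write $K=K_i$, so that $2^{15}\kappa_i\le K\le2^{16}\kappa_i$. Let $A=\sum_{k<K}\mathbb E\|w_{k+1}-w_k\|^2$. It is finite, by induction on $k$ using (4) and Lemma A.2.

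By (4), $\mathbb E\|e_k\|^2\le c\gamma_i+A/(2K)$ for all $k$. Summing the first inequality of Lemma A.2 gives $A\le4\delta_i+cK\gamma_i+A/2$. Thus $A\le8\delta_i+2cK\gamma_i$, which implies
$$A\le16\delta_i,\qquad A/K\le3\cdot2^{-13}\gamma_i.$$
The second inequality of Lemma A.2 then gives
$$\mathbb E\mathcal R(w^+,z)^2\le2048\frac AK+8\Big(c\gamma_i+\frac A{2K}\Big)\le\gamma_i.$$
Since $2\theta\ge1$, Lemma A.1(e) and Jensen's inequality give
$$\mathbb EV(w^+,z)\le\gamma_i/2+(\gamma_i/\mu^2)^{1/(2\theta)}\le\delta_i.$$
Finally, Cauchy–Schwarz gives $\mathbb E\|w^+-w_0\|^2\le KA\le2^{20}\kappa_i\delta_i$. ∎

**Lemma A.4 (Errors along the tree).** *Let $\mathcal B(t)$ be the set of positions of the nonzero binary digits of $t\bmod2^J$. For $0\le t<T$,*
$$\mathbb EV(w^t,z^t)\le\delta,\qquad \mathbb E\mathcal R(w^t,z^t)^2\le\gamma_0,$$
$$\mathbb E\|G^t-\nabla F(w^t)\|^2\le\frac{c\gamma_0}4\Big(1+\sum_{j\in\mathcal B(t)}\omega_j\Big)\le\frac{c\gamma_0}2 .$$

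*Proof.* Each call of $\mathrm{Fresh}$ has mean squared error at most $c\gamma_0/4$. Also $V(w^{\rm in},z^0)\le\Delta\le4\delta_I$. The case $t=0$ follows by applying Lemma A.3 for $i=I,\dots,0$.

Let $t\ge1$ have level $j$, and assume the claim for $t'=t-2^j$. We always have $\|z^t-z^{t'}\|\le2^j\sqrt\delta/2$. By Lemma A.1(d) and Minkowski's inequality,
$$\big(\mathbb EV(w^{t'},z^t)\big)^{1/2}\le(1+2^j)\sqrt\delta\le2\sqrt{\delta_j}.$$

We show by downward induction on $i$ that Lemma A.3 applies to each epoch in step 2(c). The bound $\mathbb EV(w,z^t)\le4\delta_i$ comes from the last display if $i=j$, and from the preceding epoch otherwise. The displacement bounds of the preceding epochs and Minkowski's inequality give $\mathbb E\|w-w^{t'}\|^2\le S_j^2$. So (4) gives
$$\mathbb E\|G-\nabla F(w)\|^2\le c\gamma_0/2+c\gamma_i/2\le c\gamma_i,$$
as required.

After the epoch $i=0$, we obtain the first two claims and $\mathbb E\|w^t-w^{t'}\|^2\le S_j^2$. If $j=J$, the third claim holds because $G^t$ is fresh. If $j<J$, then $\mathcal B(t)$ is the disjoint union of $\mathcal B(t')$ and $\{j\}$. By (4), the mean squared error then increases by at most $c\gamma_0\omega_j/4$. The last inequality uses $\sum_j\omega_j=1$. ∎

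**Proof of Theorem 2.4.**

*Stationarity.* Let $g^t=2(z^t-x^t)$, $V_t=V(w^t,z^t)$ and $\eta=\sqrt\delta/2$. Define $z^T$ by step 2(a) as well. Lemma A.1(c) gives $\|g^t-\nabla p_r(z^t)\|\le4\sqrt{V_t}$. Using $x^*(z^t)$ as a trial point in Lemma A.1(b), we get
$$p_r(z^{t+1})\le p_r(z^t)+\langle\nabla p_r(z^t),z^{t+1}-z^t\rangle+\eta^2\le p_r(z^t)-\eta\|g^t\|+4\eta\sqrt{V_t}+\eta^2.$$
Summing over $t$ gives
$$\bar g:=\frac1T\sum_{t<T}\|g^t\|\le\frac\Delta{\eta T}+\eta+\frac4T\sum_{t<T}\sqrt{V_t}.$$
By Lemma A.4 and Minkowski's inequality, $(\mathbb E\bar g^2)^{1/2}\le5.5\sqrt\delta$.

The output rule ensures $\|g^{\hat t}\|\le2\bar g$. Conditionally on the run, it selects each index with probability at most $2/T$. Therefore
$$\mathbb E\|g^{\hat t}\|^2\le121\delta,\qquad \mathbb EV_{\hat t}\le2\delta,\qquad \mathbb E\mathcal R(w^{\hat t},z^{\hat t})^2\le2\delta.$$
For each $t$ we have $\mathcal R_x(w^t)+\mathcal R_y(w^t)\le\mathcal R(w^t,z^t)+\|g^t\|$. Strong convexity makes $x^*$ a $2$-Lipschitz map, so also
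$$\mathcal S(x^t)\le2\|x^t-x^*(z^t)\|+4\|x^t-z^t\|\le4\sqrt{V_t}+2\|g^t\|.$$
At $t=\hat t$, both right-hand sides have root mean square at most $32\sqrt\delta=\varepsilon$.

*Sample count.* We have $\gamma_i\ge4^i\gamma_0$, and $1\le\kappa_i^2\le S_j^2/\gamma_i$ for $i\le j$. So an iteration of level $j$ costs $\mathcal O\big(S_j^2/(\gamma_0\omega_j)\big)$, apart from calls of $\mathrm{Fresh}$. At most $T2^{-j}$ iterations have level $j$. Step 2 therefore costs
$$\mathcal O\Big(\frac{TB}n+\frac T{\gamma_0}\sum_{j=0}^J\frac{2^{-j}S_j^2}{\omega_j}\Big)=\mathcal O\Big(\frac{TB}n+\frac{T\Sigma^2}{\gamma_0}\Big).$$
Exchange the sums in the definition of $\Sigma$ and use $\kappa_i\le1+4^{i(1-2\theta)}\kappa_0$. This gives
$$\Sigma=\mathcal O\Big(\sum_{i=0}^J2^{-i/2}\sqrt{\kappa_i\delta_i}\Big)=\mathcal O\big(\sqrt{\delta n}+\sqrt{\delta\kappa_0\Lambda}\big),$$
and hence $\Sigma^2/\gamma_0=\mathcal O(\kappa_0n+\kappa_0^2\Lambda)$. Step 1 costs $\mathcal O((B+\kappa_0^2)\log T)$. In the original units, $\kappa_0=\mathcal O(\kappa)$, $T=\mathcal O(\bar T)$ and $B=\mathcal O(\bar B)$. This proves (3).

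*Rates.* With the problem constants fixed, $\kappa=\Theta(\varepsilon^{2-4\theta})$. The factor $\Lambda$ is $\mathcal O(n^{3-4\theta})$ for $\theta<\frac34$, equals $(J+1)^2$ for $\theta=\frac34$, and is $\mathcal O(1)$ for $\theta>\frac34$.

If $\bar B=\mathcal O(\varepsilon^{-4\theta})$, the choice $n=\Theta(1/\varepsilon)$ turns (3) into
$$\mathcal O\big(\varepsilon^{-(4\theta+1)}+\varepsilon^{2-8\theta}\Lambda\big).$$
This settles the online setting, and finite sums with $N\le\varepsilon^{-4\theta}$ and $\theta\ge\frac34$. Finite sums with $N>\varepsilon^{-4\theta}$ are run as online problems.

In the remaining case, $\theta<\frac34$ and $\varepsilon^{4-8\theta}\le N\le\varepsilon^{-4\theta}$. Take $n$ within a factor $2$ of $(N\varepsilon^{8\theta-4})^{1/(4-4\theta)}$, a number in $[1,1/\varepsilon]$. Then $N/n=\Theta(\kappa^2n^{3-4\theta})$. This dominates $\kappa n$, because $n^{4\theta-2}=\mathcal O(\kappa)$. Also $\log\bar T=\mathcal O(\bar T/n)$. Hence (3) is
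$$\mathcal O(\bar TN/n)=\mathcal O\big(N^{\frac{3-4\theta}{4-4\theta}}\varepsilon^{-\frac1{1-\theta}}\big).\qquad∎$$

## Appendix B. Proofs for the lower bounds

Symbols for algorithm parameters are reused with new meanings in Appendices B and C. The letter $C$ denotes absolute constants.

Fix a nondecreasing $C^\infty$ function $\psi$ with $\psi=0$ on $(-\infty,1]$ and $\psi=1$ on $[2,\infty)$. Put
$$\bar\psi=1-\psi,\qquad \alpha(t)=\int_0^t\psi,\qquad \beta(t)=\int_t^\infty\bar\psi .$$
For $t\ge0$, we have $\psi(t)\le t$ and $0\le\beta(t)\le2$.

The following lemma is proved in Appendix C. A pair $(a,b)$ is called $\varsigma$-*stationary* for $H$ if both residuals of the game $\min_a\max_bH(a,b)$ are at most $\varsigma$.

**Lemma B.1 (A hard game).** *For each $Q_0\ge2$, there are a cube $\mathcal A$ of diameter $1$, a number $\varsigma\in[(C\log Q_0)^{-C},1]$, and a family of smooth functions $H:\mathcal A^2\to[-1,0]$ with $\|\nabla H\|,\|\nabla^2H\|\le1$, such that the following holds. For every randomized algorithm making at most $Q_0$ queries to $(H,\nabla H)$, there is an $H$ in the family for which the output is $\varsigma$-stationary with probability at most $\frac14$.*

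### B.1 The instance

Let $K\ge8$ be a sufficiently large absolute constant, and let $0<K\tau\le R\le1$. Put
$$S=R^{2-2\theta},\qquad s=\tau^{2-2\theta},\qquad T=\lfloor1/(\tau R)\rfloor,\qquad m=\min\{N,\lfloor S^2\tau^{-4\theta}\rfloor\}.$$
Then $S\ge R$, $S\ge s\ge\tau$ and $m\ge1$. Let $M$ be a large integer. Let $H$ be a function from Lemma B.1, or $H=0$. Define
$$\mathcal X=\big\{(x^1,\dots,x^T,\tau a):\ x^i\in\mathbb R_+^M,\ \|x^i\|_1\le R,\ a\in\mathcal A\big\},$$
$$\mathcal Y=\big\{(Su,sv,\tau b):\ u\in\mathbb R^T,\ \|u\|\le1,\ v\in\mathbb R^{TM},\ \|v\|\le4,\ b\in\mathcal A\big\}.$$
Gradients are always taken in the actual variables $(x,y)$. The coordinates of $v$ are indexed by pairs $(i,l)$ with $i\le T$ and $l\le M$, with unit vectors $e_{i,l}$.

Each block $i\le T$ has a hidden coordinate $\pi_i\in\{1,\dots,M\}$ and a hidden label $\lambda_i\in\{1,\dots,m\}$. Write $t_i=x^i_{\pi_i}\in[0,R]$ and $v_i=v_{i,\pi_i}$. Define
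$$q_i=\psi(4t_i/R)+\sum_{j<i}(1-t_j/R)^2,\qquad A_i=\bar\psi(8q_i),\qquad E_i=\bar\psi(16q_i).$$
If $i<k$ and $q_k\le\frac14$, then $t_i\ge R/2$, and so $q_i\ge1$. The closed sets $\{q_i\le\frac14\}$ are therefore disjoint. Consequently, near any point at most one index $i$ has $A_i$ or $E_i$ nonzero. Moreover, $E_i>0$ implies $A_i=1$.

With $A=(A_1,\dots,A_T)$, set
$$\Theta(u)=\sum_i\psi(4u_i)e_{i,\pi_i},\qquad P=\|u-A\|\le2,\qquad Z=\|v-\Theta(u)\|\le8.$$
The bound on $Z$ holds because fewer than $16$ coordinates of $u$ exceed $\frac14$, so that $\|\Theta(u)\|\le4$. Also set
$$W=\psi\big(KR^2P^2/\tau^2\big)+\sum_iE_i\bar\psi(4v_i),\qquad \varphi_0=\tau^2\sum_i\big[E_i\beta(t_i/\tau)-\alpha(t_i/\tau)\big].$$
The objective is
$$F=\varphi_0-R^2P^2-\tau^2Z^2-\tau^2\sum_iE_i\bar\psi(4v_i)\beta(t_i/\tau)+\frac{\tau^2}KW\,H(a,b).\tag{5}$$
Every term after $\varphi_0$ is nonpositive, and all of them vanish at the feasible choice $u=A$, $v=\Theta(A)$. Hence $\varphi=\varphi_0$.

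Informally, $u$ points to the current block, and the term $\tau^2Z^2$ reveals the hidden coordinate of that block. We now conceal this information in a few components. Let $h_i=2\tau^2\psi(4u_i)v_i$ and $F_0=F-\sum_ih_i$. Explicitly,
$$F_0=\tau^2\sum_i\big[E_i\psi(4v_i)\beta(t_i/\tau)-\alpha(t_i/\tau)-\psi(4u_i)^2\big]-R^2P^2-\tau^2\|v\|^2+\frac{\tau^2}KWH.\tag{6}$$
Partition $\{1,\dots,N\}$ into groups $I_1,\dots,I_m$, each of size at least $N/(2m)$. Define
$$f(w;\xi)=F_0(w)+\sum_i\frac N{|I_{\lambda_i}|}\mathbf 1\{\xi\in I_{\lambda_i}\}\,h_i(w).$$
The average of these $N$ functions is $F$.

### B.2 Key properties

**Lemma B.2 (Lipschitz smoothness).** *Assumption 2.1 holds. The quantities $L$, $\sigma$, $\operatorname{diam}\mathcal Y$, $\sup_w\mathbb E\|\nabla f(w;\xi)\|^2$ and, for any starting point, $\Delta$ can all be bounded by absolute constants.*

*Proof.* Say that a map has *scale* $\rho$ if, on $\mathcal W$, the map and its first two derivatives are bounded by $C$, $C/\rho$ and $C/\rho^2$ respectively. Products and compositions with $\psi$ preserve scale. A map of scale $\rho$ also has every smaller scale.

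On $\{q_i\le\frac14\}$ we have $\|\nabla q_i\|\le C/R$ and $\|\nabla^2q_i\|\le C/R^2$. These sets are disjoint, so $A$ and $(E_i)_i$ have scale $R$. Since $S\ge R$, so do $u-A$ and $P^2$.

The following functions have scale $\tau$:

- $H(a,b)$, $\|v\|^2$ and $\sum_i\psi(4u_i)^2$;
- the two sums $\sum_iE_i\psi(4v_i)\beta(t_i/\tau)$ and $\sum_iE_i\bar\psi(4v_i)$, which locally have at most one nonzero term;
- $\psi(K\zeta)$, where $\zeta=R^2P^2/\tau^2$. Its derivatives vanish unless $RP\le\tau$, and there $\|\nabla\zeta\|\le C/\tau$ and $\|\nabla^2\zeta\|\le C/\tau^2$.

The remaining term $\tau^2\sum_i\alpha(t_i/\tau)$ is separable. Its value is at most $T\tau R\le1$, its gradient norm is at most $\tau\sqrt T\le1$, and its Hessian norm is at most $\|\psi'\|_\infty$. By (6), $F_0$ and its first two derivatives are bounded by $C$.

Next, $\|\nabla h_i\|\le C\tau^2/s=C\tau^{2\theta}$ and $\|\nabla^2h_i\|\le C\tau^{2\theta}/S$. The $h_i$ depend on disjoint sets of variables, and fewer than $16$ of them have a nonzero value or gradient at any point. For $\hat f=f-F_0$, it follows that
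$$\mathbb E\|\nabla\hat f(w;\xi)\|^2\le2m\sum_i\|\nabla h_i(w)\|^2\le Cm\tau^{4\theta}\le C,$$
$$\mathbb E\|\nabla\hat f(w;\xi)-\nabla\hat f(w';\xi)\|^2\le Cm\tau^{4\theta}S^{-2}\|w-w'\|^2\le C\|w-w'\|^2 .$$
Finally, $|F|\le C$ on $\mathcal W$, which bounds $\Delta$. ∎

**Lemma B.3 (KŁ property).** *Assumption 2.2 holds with an absolute constant $\mu>0$.*

*Proof.* Let $\Gamma=\varphi-F$. From (5) and $\psi(t)\le t$,
$$\Gamma\le2R^2P^2+\tau^2Z^2+3\tau^2\sum_iE_i\bar\psi(4v_i).\tag{7}$$
The map $\Theta$ is Lipschitz in $u$ with constant $C_1=4\|\psi'\|_\infty$.

Consider moving $u$ toward $A$, a feasible direction of length $SP$. This does not increase $W$, and $H\le0$. So the directional derivative of $F$ is at least $2R^2P^2-2C_1\tau^2ZP$. By (1),
$$2R^2P\le S\mathcal R_y+2C_1\tau^2Z.\tag{8}$$

*Case $P>\frac12$.* For $K^2\ge32C_1$, inequality (8) gives $\mathcal R_y\ge R^2/(2S)=R^{2\theta}/2$. Inequality (7) gives $\Gamma\le CR^2$. Hence $\Gamma^\theta\le C\mathcal R_y$.

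*Case $P\le\frac12$.* If $E_i>0$, then $u_i\ge\frac12$, and so $\psi(4u_i)=1$. Consider moving $v$ toward $\Theta(u)$, a feasible direction of length $sZ$. The function $\bar\psi(4v_i)$ varies only where $v_i<\frac12$, so no term $E_i\bar\psi(4v_i)$ increases. The directional derivative of $F$ is therefore at least $2\tau^2Z^2$, and (1) gives
$$2\tau^{2\theta}Z\le\mathcal R_y.$$
Together with (8) and $S\ge s$, this gives $R^{2\theta}P\le C\mathcal R_y$.

If some $E_i\bar\psi(4v_i)$ is positive, then $Z\ge\frac12$. So (7) gives $\Gamma\le2R^2P^2+13\tau^2Z^2$. Since $1\le2\theta\le2$ and $P,Z\le8$,
$$\Gamma^\theta\le C\big(R^{2\theta}P+\tau^{2\theta}Z\big)\le C\mathcal R_y.\qquad∎$$

**Lemma B.4 (Stationarity).** *Take $L\ge1$, and suppose that $t_i\le\tau$ for some $i$. Then $\mathcal S(x)\ge\tau/6$. If moreover $(a,b)$ is not $\varsigma$-stationary for $H$, then $\max\{\mathcal R_x,\mathcal R_y\}\ge\tau\varsigma/(2K)$.*

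*Proof.* First consider any point of $\mathcal W$ at which $W<\frac12$ and not all $t_i$ equal $R$. Then $RP\le\tau\sqrt{2/K}$. Let $k$ be the first index with $t_k<R$. The $h_i$ do not depend on $x$, so differentiating (6) gives
$$\frac{\partial F}{\partial t_k}=-\tau\psi(t_k/\tau)-\tau E_k\psi(4v_k)\bar\psi(t_k/\tau)+\mathrm{err},\qquad|\mathrm{err}|\le C\big(RP+\tau^2/R\big).$$
The error collects the derivatives of $A$ and of the $E_i$. Its constant does not depend on $K$, because the factor $K$ inside $W$ cancels against the coefficient $\tau^2/K$. So $|\mathrm{err}|\le\tau/4$ for large $K$.

If $t_k\ge2\tau$, the first term equals $-\tau$. If $t_k<2\tau\le R/4$, then $q_k=0$ and $E_k=1$, and $W<\frac12$ forces $\psi(4v_k)>\frac12$. In both cases $\partial F/\partial t_k\le-\tau/4$.

The feasible direction from $x^k$ to the vertex $Re_{\pi_k}$ raises $t_k$ by $R-t_k$ and has length at most $\sqrt2(R-t_k)$. So (1) gives $\mathcal R_x\ge\tau/6$ at such a point.

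The same computation applies to $\varphi_0$, with $\psi(4v_k)$ replaced by $1$ and $P$ by $0$. It shows that $\operatorname{dist}(0,\nabla\varphi+\mathcal N_{\mathcal X})\ge\tau/6$ unless all $t_i=R$.

Now suppose $\mathcal S(x)<\tau/6$. The optimality condition for $\hat x=x^*(x)$ is $2L(x-\hat x)\in\nabla\varphi(\hat x)+\mathcal N_{\mathcal X}(\hat x)$. Hence all $t_i(\hat x)=R$. Since $\|x-\hat x\|<\tau$, all $t_i(x)>R-\tau>\tau$. This contradicts the hypothesis and proves the first claim.

For the second claim, the case $W<\frac12$ was treated above. If $W\ge\frac12$, the gradient of $F$ in the variables $(\tau a,\tau b)$ is $(\tau W/K)\nabla H(a,b)$. The feasible sets are products, so one of the residuals of $F$ is at least $\tau\varsigma/(2K)$. ∎

**Lemma B.5 (Information bound).** *Fix $H$, and draw all $\pi_i$ and $\lambda_i$ independently and uniformly. Suppose an algorithm makes $Q$ queries, where $Q+1\le Tm/512$ and $M\ge16(Q+1)(R/\tau+256)$. With probability at least $\frac34$, its output has $t_i\le\tau$ for some $i$.*

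*Proof.* Regard the output as query number $Q+1$, with $\xi=1$. Say that a query $(w,\xi)$ *touches* block $i$ if
$$t_i>\tau,\qquad\text{or}\qquad v_i>\tfrac14,\qquad\text{or}\qquad u_i>\tfrac14\ \text{ and }\ \xi\in I_{\lambda_i}.$$

Let $f^{(i)}$ be obtained from $f$ by deleting $h_i$ and replacing $t_i$ and $v_i$ by the constant $0$ in (6), leaving $\|v\|^2$ unchanged. This function does not depend on $(\pi_i,\lambda_i)$. At a query that does not touch block $i$, the functions $f$ and $f^{(i)}$ have the same value and gradient, for three reasons:

- The terms $\alpha(t_i/\tau)$, $\psi(4t_i/R)$ and $\psi(4v_i)$ vanish there, together with their derivatives.
- For $k>i$, both versions have $q_k>\frac14$, so $A_k=E_k=0$ near the query.
- The term $h_i$ is either absent from $f(\cdot\,;\xi)$ or has zero value and gradient.

Let $n_i$ be the number of queries with $u_i>\frac14$. Let $\mathcal E_i$ be the event that block $i$ is touched and $n_i\le m/16$.

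Condition on the algorithm's random seed and on the hidden data of all other blocks. Running the algorithm on $f^{(i)}$ gives a fixed list of $Q+1$ queries; if the algorithm is undefined on some history, extend it arbitrarily. The true run agrees with this list up to and including the first query that touches block $i$.

Each listed query has at most $R/\tau$ coordinates of $x^i$ above $\tau$, and at most $256$ coordinates of $v$ above $\frac14$. On $\mathcal E_i$, one of two things happens. Either $\pi_i$ is one of these coordinates, or $I_{\lambda_i}$ contains the index $\xi$ of one of the first $\lfloor m/16\rfloor$ listed queries with $u_i>\frac14$. Each has probability at most $\frac1{16}$, so $\Pr(\mathcal E_i)\le\frac18$.

Since $\sum_in_i\le16(Q+1)\le Tm/32$, at most $T/2$ blocks have $n_i>m/16$. If all blocks are touched, then at least $T/2$ of the events $\mathcal E_i$ occur. By Markov's inequality, this has probability at most $\frac14$. An untouched block has $t_i\le\tau$ at the output. ∎

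### B.3 Proof of Theorem 3.1

Let $\varepsilon\le\tau\le1/K$, so that $N\ge\tau^{4-8\theta}$. We first choose $R\in[K\tau,1]$ such that
$$Tm\ge\mathcal C_\theta(N,\tau)/C\ge(\varepsilon/\tau)^6\,\mathcal C_\theta(N,\varepsilon)/C.\tag{9}$$
The second inequality holds because every exponent of $1/\varepsilon$ in $\mathcal C_\theta$ is at most $6$.

If $\theta\ge\frac34$, take $R=K\tau$. Then $m\ge\frac12\tau^{4-8\theta}$ and $T\ge1/(2K\tau^2)$, which gives (9).

If $\theta<\frac34$, take $R=\min\{1,\,K(N\tau^{4\theta})^{1/(4-4\theta)}\}\ge K\tau$. There are two cases.

- If $R<1$, then $m=N$ and $Tm\ge N/(2\tau R)=N^{\frac{3-4\theta}{4-4\theta}}\tau^{-\frac1{1-\theta}}/(2K)$.
- If $R=1$, then $N\ge K^{-2}\tau^{-4\theta}$, and so $Tm\ge\tau^{-(4\theta+1)}/C$.

This proves (9). Note also that $Tm\le\tau^{-6}\le\varepsilon^{-6}$.

Now consider an algorithm with $Q+1\le Tm/512$, and choose $M$ as in Lemma B.5. By Lemmas B.2 and B.3, all the instances belong to the stated class when $C_0$ is large.

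*Part 1.* Take $H=0$ and $\tau=7\varepsilon$. Lemmas B.4 and B.5 give
$$\mathbb E\mathcal S(\tilde x)^2\ge\tfrac34(\tau/6)^2>\varepsilon^2,$$
where the expectation includes the hidden data. The same bound therefore holds for some fixed instance. Now apply (9).

*Part 2.* Apply Lemma B.1 with $Q_0=\varepsilon^{-6}$, and take $\tau=5K\varepsilon/\varsigma$. For small $\varepsilon_0$, we have $\tau\le1/K$.

Drawing the hidden data and simulating the algorithm defines a randomized algorithm for $H$. It makes one query to $(H,\nabla H)$ for each query to $f$. Hence there is an $H$ for which the output pair $(a,b)$ is $\varsigma$-stationary with probability at most $\frac14$.

For this $H$, Lemma B.5 shows that both hypotheses of Lemma B.4 hold with probability at least $\frac12$. Therefore
$$\mathbb E[\mathcal R_x^2+\mathcal R_y^2]\ge\frac12\Big(\frac{\tau\varsigma}{2K}\Big)^2=\frac{25}8\varepsilon^2>2\varepsilon^2.$$
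So on some fixed instance the output is not an $\varepsilon$-GS point in expectation. Since $\tau/\varepsilon\le C\log^C(1/\varepsilon)$, inequality (9) completes the proof. ∎

## Appendix C. Proof of Lemma B.1

The construction follows Bernasconi and Castiglioni [4] and Bernasconi, Castiglioni, Celli and Hollender [5]. In particular, the replicated blocks, thresholded energies and graded quadratic weights are theirs. The query bound in [5] is derived from the deterministic bound of [10]. We need a randomized version, so we give a direct reduction from the following theorem.

**Theorem C.1 (Babichenko [3]).** *There are constants $\lambda,c_1>0$ and $\gamma\in(0,1)$ such that the following holds for all large $d$. Suppose a randomized algorithm finds, with probability at least $\frac14$, a point with $\|\Psi_0(z)-z\|_\infty\le4\gamma$ for every map $\Psi_0:[0,1]^d\to[0,1]^d$ that is $\lambda$-Lipschitz in $\|\cdot\|_\infty$. Then it makes at least $2^{c_1d}$ value queries in the worst case.*

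**Step 1: smoothing.** Let $h=\gamma/\lambda$. For $k=0,\dots,d$, consider the cubic grid whose walls lie at $h(\mathbb Z+\frac k{d+1})$ in each coordinate. Let $o_k(z)$ be the center of the cell containing $z$, projected onto $[0,1]^d$. Define
$$\chi_k(z)=\prod_{j=1}^d\psi\Big(8(d+1)\operatorname{dist}\big(\tfrac{z_j}h-\tfrac k{d+1},\mathbb Z\big)\Big),\qquad \Psi(z)=\frac{\sum_k\chi_k(z)\Psi_0(o_k(z))}{\sum_k\chi_k(z)}.$$
Each $\chi_k$ is smooth and vanishes near the walls of grid $k$. Each coordinate $z_j$ makes a factor smaller than $1$ for at most one $k$. There are $d+1$ grids, so $\sum_k\chi_k\ge1$.

Thus $\Psi$ is a smooth self-map of the cube with $\|\Psi-\Psi_0\|_\infty\le\gamma$. Its first two derivatives are bounded by $\operatorname{poly}(d)$. Its value and Jacobian can be computed from $d+1$ queries to $\Psi_0$.

Put $D(z)=\Psi(z)-z$, and call $z$ a *solution* if $\|D(z)\|_\infty\le2\gamma$. Every solution solves the problem in Theorem C.1. Fix $P_0=\operatorname{poly}(d)$ with $P_0\ge\sqrt d$ and $\|D\|+\sqrt d\,\|\nabla D\|\le P_0$.

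**Step 2: the game.** Let $q=\lceil2d^2/\gamma^4\rceil$, and let $n$ be an integer chosen below. The players control blocks $a_{jk},b_{jk}\in[0,1]^d$, for $1\le j\le d$ and $-n\le k\le n$. Put
$$\delta_{jk}=a_{jk}-b_{jk},\qquad e_j=\sum_k\|\delta_{jk}\|^2,\qquad z_j=\psi\Big(\frac{e_j}{2d}\Big),\qquad s_j=\psi\Big(\frac{D_j(z)}\gamma\Big),$$
$$H_0(a,b)=-\sum_{j,k}s_j\langle D(a_{jk}),\delta_{jk}\rangle+\sum_{j,k}\frac k{2q}\|\delta_{jk}\|^2 .$$
The chain rule gives
$$\begin{aligned}\nabla_{a_{jk}}H_0&=-s_j\big[D(a_{jk})+\nabla D(a_{jk})^\top\delta_{jk}\big]+\nu_{jk}\delta_{jk},\\ \nabla_{b_{jk}}H_0&=s_jD(a_{jk})-\nu_{jk}\delta_{jk},\end{aligned}$$
where
$$\nu_{jk}=\frac kq+\Xi_j,\qquad \Xi_j=-2\sum_{j',k'}\frac{\partial s_{j'}}{\partial e_j}\langle D(a_{j'k'}),\delta_{j'k'}\rangle .$$
We have $|\Xi_j|\le P_1\max_{j'}\sum_k\|\delta_{j'k}\|$, for some $P_1=\operatorname{poly}(d)\ge1$ that does not depend on $n$. Set $n=\lceil(24P_0P_1q^2)^2\rceil$ and $\varsigma_0=1/(4q)$.

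**Step 3: decoding.** Let $(a,b)$ be $\varsigma_0$-stationary for $H_0$, and suppose that no $a_{jk}$ is a solution. We show that $z$ is a solution.

Apply (1) with $a_{jk}$ moving toward $b_{jk}$, and then with $b_{jk}$ moving toward $a_{jk}$. The two inequalities give
$$|\nu_{jk}|\,\|\delta_{jk}\|\le s_jP_0+\varsigma_0.$$
For fixed $j$, the numbers $\nu_{jk}$ form an arithmetic progression with step $1/q$. After one term closest to zero is removed, their inverse squares sum to at most $2q^2\sum_{i\ge1}(i-\frac12)^{-2}\le10q^2$. The removed block contributes at most $d$ to $e_j$. Hence
$$e_j\le d+10q^2(s_jP_0+\varsigma_0)^2.\tag{10}$$
In particular, $s_j=0$ implies $e_j\le2d$, and so $z_j=0$.

Inequality (10) also gives $e_j\le41q^2P_0^2$ for every $j$. By Cauchy–Schwarz, $\sum_k\|\delta_{jk}\|\le12qP_0\sqrt n$, and so $q|\Xi_j|\le n/2$. Since $n\ge2q$, at least $2q$ indices $k\in[-n,n]$ satisfy $|\nu_{jk}|\le1$.

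Suppose $s_j=1$, and take such an index $k$. Apply (1) with $b_{jk}$ moving toward $\Psi(a_{jk})$. This direction equals $D(a_{jk})+\delta_{jk}$ and has norm at most $\sqrt d$. Since also $\|D\|\le\sqrt d$, we obtain
$$4\gamma^2<\|D(a_{jk})\|^2\le\sqrt d\,\big(\varsigma_0+2\|\delta_{jk}\|\big).$$
Because $\sqrt d\,\varsigma_0\le2\gamma^2$, this gives $\|\delta_{jk}\|^2\ge\gamma^4/d$. Hence $e_j\ge2q\gamma^4/d\ge4d$. So $s_j=1$ implies $z_j=1$.

If $D_j(z)<0$, then $s_j=0$ and $z_j=0$, which forces $D_j(z)\ge0$. If $D_j(z)>2\gamma$, then $s_j=1$ and $z_j=1$, which forces $D_j(z)\le0$. Both cases are contradictory, so $z$ is a solution.

**Step 4: scaling.** Each player's dimension $n'$ is $\operatorname{poly}(d)$. The function $H_0$ and its first two derivatives are bounded by $\operatorname{poly}(d)$, uniformly in $\Psi_0$. Put
$$\mathcal A=[0,1/\sqrt{n'}]^{n'},\qquad H(a,b)=\frac{H_0(\sqrt{n'}a,\sqrt{n'}b)}{P_2}-\frac12,\qquad \varsigma=\frac{\varsigma_0}{P_2}.$$
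Here $P_2=\operatorname{poly}(d)\ge1$ is chosen large enough that $H$ satisfies the bounds in Lemma B.1. A $\varsigma$-stationary pair for $H$ rescales to a $\varsigma_0$-stationary pair for $H_0$.

A query to $(H,\nabla H)$ costs $\operatorname{poly}(d)$ queries to $\Psi_0$. So does testing the candidates $z$ and $a_{jk}$. Suppose an algorithm with $Q_0$ queries succeeded with probability above $\frac14$ for every $H$ in the family. It would then solve the problem in Theorem C.1 with $(Q_0+1)\operatorname{poly}(d)$ queries. This is impossible for $d=\lceil C\log Q_0\rceil$ with $C$ large. For this $d$, we have $1/\varsigma\le(C\log Q_0)^C$ after enlarging $C$. ∎
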